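\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathptmx}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{The peak gain of the finite-horizon LQ problem with two-sided boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the finite-horizon linear-quadratic (LQ) tracking problem for a discrete-time, time-invariant system with $n$ states, a positive semidefinite cost and an affine constraint on the two extreme states. When these states are not penalised, we determine exactly for which constraints the peak gain from the reference to the optimal output is bounded uniformly over all horizons and all systems. This happens if and only if each extreme state is either assigned or free, or a combination $\alpha x(0)+\beta x(T)$ with scalar coefficients is assigned. In these cases the gain is $O(n\log n)$, and the LQ-optimal error is within this factor of the smallest feasible error in every $\ell^q$ norm, $1\le q\le\infty$. The order $n\log n$ is attained by minimum-energy transfers. For every other constraint, the worst gain over all systems grows as the square root of the horizon $T$. We also obtain polynomial turnpike and sensitivity estimates for the penalised output, which hold for arbitrary affine constraints and positive semidefinite penalties at the end-points. No stabilisability or detectability is required, and the extended symplectic pencil may be singular or have eigenvalues on the unit circle.
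\end{abstract}

\section{Introduction}

This paper is concerned with the pointwise size of the solutions of finite-horizon LQ problems with constraints at both end-points. Such problems occur in preview tracking, in receding-horizon control and in smoothing. Ferrante and Ntogramatzidis \cite{FN} solved them in closed form, starting from a solution of a generalised Riccati equation, and allowing the extended symplectic pencil to be singular and to have eigenvalues on the unit circle. A quadratic index, however, is often chosen because it is tractable, while the actual specification concerns an amplitude or a consumption of fuel. On a horizon of length $T$, the comparison of norms only guarantees that the LQ solution is within a factor $\sqrt T$ of the best amplitude or consumption. The same factor limits what can be said {\em a priori} about the effect of a uniformly small change in the reference.

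The usual way to remove the dependence on $T$ is to show that perturbations decay exponentially along the horizon. This is the content of the exponential turnpike and sensitivity theorems, see \cite{TZ,GSS,NA}, the survey \cite{TZs} and the recent contribution \cite{FLT}. These theorems rest on hyperbolicity, or on controllability and observability assumptions that imply it. Their constants depend on the system, and deteriorate when eigenvalues of the pencil approach the stability boundary. They therefore do not cover the class of problems considered in \cite{FN}.

A bound of a different nature is due to Boyd and Doyle \cite{BD}: the peak gain of a stable time-invariant filter of order $n$ is at most $2n+1$ times its $\ell^2$ gain. This is the closest antecedent of the present work. It concerns convolutions, whereas the solution map of a finite-horizon problem is time-varying, and without hyperbolicity the influence of the end-points extends over the whole horizon. In approximation theory, an analogous question for least-squares projections onto splines was de Boor's conjecture, proved by Shadrin \cite{Sh}.

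Our purpose is to show that the dimension of the state alone controls the peak gain, and to identify the boundary conditions for which this is so. The main result, Theorem \ref{main}, deals with problems without end-point penalty. If the homogeneous end-point constraint has the same form in every basis of the state space, the peak gain is less than
\begin{equation}\label{cn}
c_n\triangleq 12\,n\,(\mu_n+1),\qquad\text{where}\quad \mu_n\triangleq 7+\log_2(2n+1),
\end{equation}
whatever the horizon, the system matrices and the numbers of inputs and outputs. This covers assigned, free and periodic end-points. In particular, the minimum-energy input that transfers one state to another has at most $c_n$ times the minimum amplitude, and uses at most $c_n$ times the minimum fuel. The order $n\log n$ cannot be improved, although we make no attempt to optimise the numerical constant. For every other constraint, the trivial bound $\sqrt T$ has the right order. To the best of our knowledge, no bound that is uniform over horizons and systems was available before.

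The proofs use the trace-norm estimate for Hankel matrices of \cite{BD}, the wandering subspaces of Halmos \cite{Hm}, and a polynomial of Hal\'asz \cite{Hz}, which has been applied in a similar way to exponential sums, see \cite{Er}. The lower bound combines an extremal function of Landau \cite{La} with widely separated all-pass factors, as in \cite{BD}. On the way we obtain polynomial turnpike and sensitivity estimates for all the boundary conditions of \cite{FN}. A running example, whose pencil has an eigenvalue on the unit circle, illustrates the results.

\section{Statement of the problem}

Consider the system
\begin{equation}\label{sys}
x(t+1)=A\,x(t)+B\,u(t)+w(t),\qquad y(t)=C\,x(t)+D\,u(t),
\end{equation}
with $x(t)\in\real^n$, $n\ge1$, $u(t)\in\real^m$ and $y(t)\in\real^p$. The disturbance $w$ and a reference $r$ are known on $\{0,\ldots,T-1\}$. The extreme states are subject to
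\begin{equation}\label{con}
V_0\,x(0)+V_T\,x(T)=v,
\end{equation}
and we set $\gV\triangleq\ker[\,V_0\;\;V_T\,]\subseteq\real^{2n}$. Let $H=H^\top\ge0$ be a $2n\times 2n$ matrix and $h\in\real^{2n}$. The symbol $|\cdot|$ denotes the Euclidean norm.

\begin{problem}\label{pro}
Among the trajectories that satisfy (\ref{sys}) and (\ref{con}), minimise
\[
J\triangleq\sum_{t=0}^{T-1}|y(t)-r(t)|^2+\left|H^{1/2}\left(\begin{bmatrix}x(0)\\x(T)\end{bmatrix}-h\right)\right|^2 .
\]
\end{problem}

Every positive semidefinite Popov matrix can be written as $\Pi=[\,C\;\;D\,]^\top[\,C\;\;D\,]$, so that for $w=0$ and $r=0$ this is the problem of \cite{FN}. We assume only that a feasible trajectory exists.

We call (\ref{con}) {\em coordinate-free} if $\gV$ is invariant under $\diag(E,E)$ for every $E\in\real^{n\times n}$. The coordinate-free constraints are the following:
\begin{itemize}
\item both end-points are assigned, i.e., $\gV=\{0\}$;
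\item both end-points are free, i.e., $\gV=\real^{2n}$;
\item $\alpha\,x(0)+\beta\,x(T)$ is assigned, for scalars $(\alpha,\beta)\ne(0,0)$. This includes the problems with one assigned and one free end-point, and the periodic problem.
\end{itemize}
To see that the list is complete, let $\mathcal S$ be the subspace of the pairs $(s_0,s_1)\in\real^2$ such that $(s_0a,s_1a)\in\gV$ for all $a\in\real^n$. Taking $E$ of rank one shows that $(a,b)\in\gV$ if and only if $(a_i,b_i)\in\mathcal S$ for all $i$. The three cases correspond to $\dim\mathcal S=0,2,1$.

Let $\gY_T(\gV)$ be the space of the outputs on $\{0,\ldots,T-1\}$ of the trajectories with $w=0$ and $(x(0),x(T))\in\gV$, and let $P$ be the orthogonal projector onto it. For $\gV=\{0\}$ we write $\gY^0_T$ and $P^0_T$. More generally, a {\em loop} on an interval is the output of a trajectory with $w=0$ that starts and ends at the origin. A loop extended by zero is a loop on any larger interval.

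\begin{lemma}\label{var}
The optimal output $y^\circ$ exists and is unique, and $y^\circ-r\perp\gY_T^0$. It is an affine function of $r$, whose linear part $G$ is symmetric and satisfies $0\le G\le I$. For every $r$ we have $Gr\in\gY_T(\gV)$ and $r-Gr\perp\gY_T^0$. If $H=0$, then $G=P$, and every feasible output $y$ satisfies
\begin{equation}\label{err}
y^\circ-r=(I-P)(y-r).
\end{equation}
\end{lemma}

\begin{proof}
The feasible pairs $\big(y,H^{1/2}(x(0),x(T))\big)$ form an affine space, and the optimal pair is the orthogonal projection of $(r,H^{1/2}h)$ onto it. Thus $G$ is the upper left block of the orthogonal projector onto the associated linear space. The latter contains $\gY_T^0\times\{0\}$, and equals $\gY_T(\gV)\times\{0\}$ if $H=0$. All the claims follow.
\end{proof}

We write $\|y\|_q$ for the $\ell^q$ norm of the sequence $|y(t)|$, and $G(s,t)$ for the $p\times p$ blocks of $G$. The sequence equal to $\xi$ at time $t$ and to zero elsewhere is denoted by $\delta_t\xi$. The {\em peak gain} of $P$ is
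\[
\gamma(P)\triangleq\max_{r\neq0}\frac{\|Pr\|_\infty}{\|r\|_\infty}
=\max_{r\neq0}\frac{\|Pr\|_1}{\|r\|_1}
=\max_{t,\;|\xi|=1}\|P\,\delta_t\xi\|_1 ,
\]
where the first two maxima agree because $P$ is symmetric. All upper bounds below are proved for complex signals, and all lower bounds are realised by real ones.

\begin{example}\label{ex}
Our running example is the minimum-energy problem with
\[
A=\diag(1,0),\qquad B=\diag(\varepsilon,1),\qquad C=0,\qquad D=I_2,
\]
where $\varepsilon>0$, and with $w=0$ and $H=0$. If both end-points are assigned, $\gY_T^0$ is defined by $\sum_t u_1(t)=0$ and $u_2(T-1)=0$. Hence $P(s,t)=-\diag(1/T,0)$ for all $s\ne t$, so that the effect of a perturbation does not decay exponentially. Nevertheless, $\gamma(P)\le2$ for all $T$ and $\varepsilon$. \hfill$\square$
\end{example}

\section{The order of optimal outputs and the turnpike property}

We shall need to reverse time and to pass to the adjoint system. We therefore replace (\ref{sys}), with $w=0$, by the more general law
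\begin{equation}\label{rel}
(x(t),x(t+1),y(t))\in\gL,
\end{equation}
where $\gL$ is any subspace of $\real^n\times\real^n\times\real^p$. Loops, $\gY_T(\gV)$ and $P$ are defined as before. Reversing time amounts to exchanging the first two components of $\gL$ and the two components of $\gV$.

We say that a sequence $y$ has {\em order at most $d$} on an interval $\gI$ of integers if, for every $L$, its windows $(y(s),\ldots,y(s+L-1))$ contained in $\gI$ span a space of dimension at most $d$. This property is preserved by restriction and by time reversal. The next lemma is the only information on the optimality system that we need. It does not depend on the regularity of the pencil.

\begin{lemma}\label{order}
If $y$ is an output of (\ref{rel}) on $\gI$ and is orthogonal to all the loops on $\gI$, then $y$ has order at most $2n$ on $\gI$.
\end{lemma}

\begin{proof}
By time-invariance, each window of length $L$ belongs to $\gY_L(\real^{2n})\ominus\gY^0_L$. This space has dimension at most $2n$, because the trajectories that start and end at the origin have codimension at most $2n$ among all trajectories.
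\end{proof}

For a summable sequence on $\{0,1,\ldots\}$ we write $\hat y(z)=\sum_s y(s)z^s$. Finite sequences are extended by zero. Part (i) of the following lemma is a discrete vector version of an inequality of Borwein and Erd\'elyi for exponential sums, see \cite[Section 7]{Er}. Part (iii) adapts the argument of \cite{BD}.

\begin{lemma}\label{hankel}
Let $y$ be summable and of order at most $d$ on $\gI$.
\begin{description}
\item[(i)] If $\{t-L+1,\ldots,t+L-1\}\subseteq\gI$, then $|y(t)|^2\le\frac dL\sum_{|s-t|<L}|y(s)|^2$.
\end{description}
Suppose also that $|\hat y|\le M$ on a set $\Omega$. Here $\Omega$ is either the unit circle or, provided $\gI$ and the support of $y$ lie in $\{0,\ldots,T-1\}$, one of the sets $\{\zeta:\zeta^T=1\}$ and $\{\zeta:\zeta^T=-1\}$. Then,
\begin{description}
\item[(ii)] for $t$ and $L$ as in (i), $|y(t)|\le dM/L$;
\item[(iii)] $\sum_{s\in\gI}|y(s)|\le 2dM$.
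\end{description}
\end{lemma}

\begin{proof}
Let $\{a,\ldots,a+2L-2\}\subseteq\gI$, and consider the $pL\times L$ block Hankel matrix $\Gamma=[\,y(a+i+j)\,]_{i,j=0}^{L-1}$. Its rank is at most $d$, so that the sum $\|\Gamma\|_*$ of its singular values is at most $d\,\|\Gamma\|$ and at most $\sqrt d\,\|\Gamma\|_F$. For every permutation $\pi$ of $\{0,\ldots,L-1\}$,
\begin{equation}\label{perm}
\sum_{j}|y(a+j+\pi(j))|\le\|\Gamma\|_* .
\end{equation}
Indeed, the left-hand side equals $\operatorname{tr}(Y^*\Gamma)$, where the $j$-th column of $Y$ has a suitable unit vector in block $\pi(j)$ and zeros elsewhere, so that $Y^*Y=I$.

Take $a=t-L+1$ and $\pi(j)=L-1-j$. Then (\ref{perm}) gives $L\,|y(t)|\le\|\Gamma\|_*$. Each value of $y$ occurs at most $L$ times in $\Gamma$, and (i) follows from the bound by the Frobenius norm.

For $s\in\gI$, the vector $y(s)$ is the mean of $\zeta^{-s}\hat y(\zeta)$ over $\Omega$. Hence $\sum_{i,j}\eta_i^*\,y(a+i+j)\,b_j$ is the mean of
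\[
\zeta^{-a}\Big(\sum_i\eta_i\zeta^i\Big)^{*}\hat y(\zeta)\Big(\sum_j b_j\zeta^{-j}\Big).
\]
The Cauchy--Schwarz inequality and Parseval's identity give $\|\Gamma\|\le M$, which proves (ii). Finally, for finite $\gI$, (\ref{perm}) with $\pi(j)=j$ bounds by $dM$ the sum of $|y(s)|$ over the even elements of $\gI$, and also the sum over the odd ones. This gives (iii), and an infinite interval is a union of increasing finite ones.
\end{proof}

Let $\tau(t)\triangleq\min\{t+1,\,T-t\}$ denote the distance of $t$ from the ends of the horizon.

\begin{theorem}\label{turnpike}
Consider Problem \ref{pro} with an arbitrary constraint (\ref{con}) and an arbitrary $H\ge0$.
\begin{description}
\item[(i)] Let $y^\circ$ and $\bar y$ be optimal outputs for the same system and the same $w$ and $r$, with possibly different end-point constraints and penalties. Then
\[
|y^\circ(t)-\bar y(t)|^2\le\frac{2n}{\tau(t)}\,\|y^\circ-\bar y\|_2^2 .
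\]
In particular, if $w=0$, $r=0$ and $J^\circ$ is the optimal cost, then $|y^\circ(t)|^2\le 2nJ^\circ/\tau(t)$.
\item[(ii)] For $s\neq t$, let $L_t=\min\{\tau(t),\lceil|s-t|/2\rceil\}$ and $L_s=\min\{\tau(s),\lceil|s-t|/2\rceil\}$. Then $\|G(s,t)\|\le 2n/\sqrt{L_sL_t}$. In particular, $\|G(s,t)\|\le 4n/|s-t|$ if $\tau(s)$ and $\tau(t)$ are at least $|s-t|/2$.
\end{description}
\end{theorem}

\begin{proof}
By Lemmas \ref{var} and \ref{order}, $y^\circ-\bar y$ has order at most $2n$ on the whole horizon. Lemma \ref{hankel}(i) with $L=\tau(t)$ gives (i). The particular case is obtained with $\bar y=0$.

The intervals $\gI_t=\{k:|k-t|<L_t\}$ and $\gI_s=\{k:|k-s|<L_s\}$ are disjoint. If $r$ is supported in $\gI_s$, then $Gr$ has order at most $2n$ on $\gI_t$, so that $|(Gr)(t)|^2\le(2n/L_t)\|r\|_2^2$. Since $G$ is symmetric, this means that $\sum_{k\in\gI_s}|G(k,t)\xi|^2\le2n/L_t$ for $|\xi|=1$. The sequence $G\delta_t\xi$ has order at most $2n$ on $\gI_s$, and a second application of Lemma \ref{hankel}(i) gives (ii).
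\end{proof}

The restriction of an optimal trajectory is optimal between its own end-points. Thus $\bar y$ in part (i) can be taken from a problem on a longer interval, which is the usual choice of a turnpike.

\begin{example}
In Example \ref{ex}, let $r=0$, $x(0)=0$ and $x(T)=[\,1\;\;0\,]^\top$. The optimal input is constant, and $|y^\circ(t)|^2=J^\circ/T$ for all $t$. Moreover, $\|G(s,t)\|=1/T$ for $s\ne t$. Therefore neither of the rates $1/\tau(t)$ and $1/|s-t|$ in Theorem \ref{turnpike} can be improved. \hfill$\square$
\end{example}

Summing the estimates of Theorem \ref{turnpike}(ii) does not give a bound independent of $T$. We shall instead use Lemma \ref{hankel}(iii), for which we need to bound the transforms of the columns of $P$. The logarithm in (\ref{cn}) comes from the following lemma. We write $S_Nf$ for the Taylor polynomial of degree $N$ of a function $f$.

\begin{lemma}\label{partial}
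Let $g$ be supported in $\{0,\ldots,T\}$ and of order at most $d$ on $\{1,\ldots,T-1\}$, with $d\ge1$. If $|\hat g|\le M$ on the unit circle, then
\[
|S_N\hat g(\zeta)|\le\Big(3+\tfrac12\log_2(d+1)\Big)M\qquad\text{for all } N\ge0,\ |\zeta|=1 .
\]
\end{lemma}

\begin{proof}
For a scalar sequence $\psi$, let $\Lambda(\psi)=\sum_s\psi(s)g(s)\zeta^s$. Consider the triangular windows $\Delta_{a,\ell}(s)=\max\{0,1-|s-a|/\ell\}$, with integers $a$ and $\ell\ge1$. The Fej\'er kernel is non-negative with mean one, so that $|\Lambda(\Delta_{a,\ell})|\le M$.

Suppose first that $2N+1\le T$. Let
\[
\psi_\ell(s)=\min\big\{1,\ \max\{0,N+1-s\}/\ell\big\},
\]
so that $S_N\hat g(\zeta)=\Lambda(\psi_1)$. We have $\psi_\ell-\psi_{2\ell}=\frac12\Delta_{N+1-\ell,\ell}$. Moreover, if $\ell\ge N+1$, then $\psi_\ell(s)=\Delta_{N+1-\ell,\ell}(s)$ for $s\ge0$. Choose $k=\lceil\log_2(d+1)\rceil$ and $\ell=\lceil2^{-k}(N+1)\rceil$. Doubling $\ell$ successively $k$ times, we find
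\[
|\Lambda(\psi_\ell)|\le(1+k/2)\,M .
\]
If $\ell>1$, the sequence $\psi_1-\psi_\ell$ is non-negative, has sum $(\ell-1)/2$, and is supported in $\{N+2-\ell,\ldots,N\}$. Since $N+1>2^k(\ell-1)$, every $s$ in this set satisfies $s>d(\ell-1)$. It also satisfies $2s-1\le T-1$. Lemma \ref{hankel}(ii) with $L=s$ gives $|g(s)|\le M/(\ell-1)$, and hence $|\Lambda(\psi_1-\psi_\ell)|\le M/2$. Thus $|S_N\hat g(\zeta)|\le(3+k)M/2$.

If $N<T<2N+1$, the same estimate applied to the reversed sequence $g(T-s)$ bounds $|\hat g(\zeta)-S_N\hat g(\zeta)|$. Hence $|S_N\hat g(\zeta)|\le(5+k)M/2$. The case $N\ge T$ is trivial, and $k\le1+\log_2(d+1)$.
\end{proof}

\section{The peak gain of the LQ problem}

Throughout this section, except in Remark \ref{general}, we take $H=0$.

\subsection{Proportional end-points}

Suppose that $\alpha\,x(0)+\beta\,x(T)$ is assigned. After a reversal of time if necessary, $\gV$ is described by $x(0)=\sigma\,x(T)$ with $\sigma\in[-1,1]$. The value $\sigma=0$ corresponds to an assigned initial state and a free terminal state.

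\begin{lemma}\label{twist}
Consider (\ref{rel}) with $\gV=\{(a,b):a=\sigma b\}$ and $|\sigma|\le1$. Let $g=P\delta_t\xi$ with $|\xi|=1$. Then
\begin{equation}\label{freq}
|\hat g(\zeta)|\le\mu_n\qquad\text{whenever } |\zeta|=1 \text{ and } \sigma\zeta^T=|\sigma|,
\end{equation}
and $\|g\|_1\le1+8n\mu_n$.
\end{lemma}

\begin{proof}
Write $\gY=\gY_T(\gV)$, and define
\[
Zy=\big(\sigma y(T-1),\,y(0),\,\ldots,\,y(T-2)\big).
\]
If $y\in\gY$ is generated by the states $x(0),\ldots,x(T)$, then $Zy$ is generated by $\sigma x(T-1),x(0),\ldots,x(T-1)$, which satisfy the same constraint. Thus $Z\gY\subseteq\gY$, and
\begin{equation}\label{shift}
z\,\hat y(z)=\widehat{Zy}(z)+(z^T-\sigma)\,y(T-1).
\end{equation}

If $|\sigma|=1$, then $Z$ is unitary and therefore commutes with $P$. Its eigenspaces consist of the sequences $\zeta^{-s}\eta$, $\eta\in\complex^p$, with $\zeta^T=\sigma$. Hence $P$ maps $\zeta^{-s}\eta$ to $\zeta^{-s}\eta'$ with $|\eta'|\le|\eta|$. By the symmetry of $P$ we get $|\eta^*\hat g(\zeta)|=|\eta'^*\xi|\le|\eta|$, so that $|\hat g(\zeta)|\le1$.

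Now let $|\sigma|<1$. Let $\gH^2$ be the Hardy space of $\complex^p$-valued functions on the unit disc, and define
\[
(Uy)(z)=\frac{\sqrt{1-\sigma^2}\;\hat y(z)}{1-\sigma z^T},\qquad \theta(z)=\frac{z^T-\sigma}{1-\sigma z^T}.
\]
The map $U$ is an isometry from the sequences of length $T$ into $\gH^2$, and $|\theta|=1$ on the unit circle. The range of $U$ is orthogonal to $\theta\gH^2$, because the Fourier series of $\hat y(z)/(z^T-\sigma)$ contains only negative powers. By (\ref{shift}), the closed subspace
\[
\gM=U\gY\oplus\theta\gH^2
\]
satisfies $z\gM\subseteq\gM$. With $\gW=\gM\ominus z\gM$, we have the orthogonal decomposition $\gM=\bigoplus_{k\ge0}z^k\gW$, see \cite{Hm}.

We first describe the elements of $\gW$. Let $f=Uy+\theta\eta\in\gW$, with $y\in\gY$ and $\eta\in\gH^2$. Since $f\perp z\theta\gH^2$, the function $\eta$ is constant. Therefore
\[
f(z)=\frac{\hat\varphi(z)}{1-\sigma z^T},\qquad \hat\varphi(z)=\sqrt{1-\sigma^2}\,\hat y(z)+(z^T-\sigma)\,\eta,
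\]
where $\varphi$ is supported in $\{0,\ldots,T\}$ and is proportional to $y$ on $\{1,\ldots,T-1\}$. A loop $y'$ on $\{1,\ldots,T-1\}$ is a delayed loop on $\{0,\ldots,T-2\}$. Hence $Uy'\in z\gM$ and $\langle y,y'\rangle=\langle f,Uy'\rangle=0$. By Lemma \ref{order}, $\varphi$ has order at most $2n$ on $\{1,\ldots,T-1\}$. Finally, $f\perp z^kf$ for all $k\ge1$, so that
\begin{equation}\label{inner}
|f(z)|=\|f\|\qquad\text{for all } f\in\gW,\ |z|=1 .
\end{equation}

Let $\|f\|=1$, and let $\zeta$ be as in (\ref{freq}). By (\ref{inner}), $|\hat\varphi|\le2$ on the unit circle and $|\hat\varphi(\zeta)|=1-|\sigma|$. In the expression
\[
S_Nf(\zeta)=\sum_{0\le j\le N/T}|\sigma|^j\,S_{N-jT}\hat\varphi(\zeta),
\]
all the partial sums except possibly the last are equal to $\hat\varphi(\zeta)$, and together they contribute at most $1$. Applying Lemma \ref{partial} to the last one, we obtain
\begin{equation}\label{SN}
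|S_Nf(\zeta)|\le1+2\Big(3+\tfrac12\log_2(2n+1)\Big)=\mu_n .
\end{equation}

We now return to $g$. The function $Ug$ is the orthogonal projection of $U\delta_t\xi$ onto $\gM$. Thus $Ug=\sum_kz^kf_k$, where $f_k\in\gW$ is determined by $\langle f_k,f\rangle=\langle U\delta_t\xi,z^kf\rangle$ for all $f\in\gW$. The norms $\|f_k\|$ decay geometrically, since so do the coefficients of $U\delta_t\xi$. Applying (\ref{inner}) to $\sum_k\zeta^kf_k\in\gW$, we get
\begin{align*}
\frac{\sqrt{1-\sigma^2}}{1-|\sigma|}\,|\hat g(\zeta)|=|(Ug)(\zeta)|
&=\max_{f}\Big|\sum_{k\ge0}\zeta^k\langle U\delta_t\xi,z^kf\rangle\Big|\\
&=\sqrt{1-\sigma^2}\,\max_f\Big|\sum_{j\ge0}|\sigma|^j\big(S_{t+jT}f(\zeta)\big)^*\xi\Big|,
\end{align*}
where $f$ ranges over the unit vectors of $\gW$. Now (\ref{freq}) follows from (\ref{SN}).

For every $|\sigma|\le1$, Lemma \ref{order} shows that $g$ has order at most $2n$ on $\{0,\ldots,t-1\}$ and on $\{t+1,\ldots,T-1\}$. By (\ref{freq}) and Lemma \ref{hankel}(iii), each of these intervals contributes at most $4n\mu_n$ to $\|g\|_1$. Since $|g(t)|\le1$, the proof is complete.
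\end{proof}

\subsection{Assigned and free end-points}

When both end-points are assigned, $\gY_T^0$ is in general not invariant under any of the shifts $Z$. We shall compare this problem with one on the half-line, and we first need two reductions.

\begin{lemma}\label{reduce}
Let $\gL$ be as in (\ref{rel}).
\begin{description}
\item[(i)] There exists a system (\ref{sys}) with at most $n$ states and with $(A,B)$ reachable that has the same loops as $\gL$ on every interval.
\item[(ii)] There exists a subspace $\gL'\subseteq\real^n\times\real^n\times\real^p$ whose space of loops on $\{0,\ldots,T-1\}$ is $\gY_T(\real^{2n})^\perp$.
\end{description}
\end{lemma}

\begin{proof}
(i) Let $\gX$ be the set of the states visited by trajectories that start and end at the origin. It is a subspace, since such trajectories can be shifted, extended by zero and added. Every state in $\gX$ has a successor in $\gX$. Hence $\gL\cap(\gX\times\gX\times\real^p)$ can be parameterised as $\{(x,Ax+Bu,Cx+Du)\}$, with $x\in\gX$ and $u$ arbitrary. This system is reachable and has the same loops.

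(ii) Let $\gL'$ consist of the triples $(\lambda,\lambda',\eta)$ such that $\eta^\top y=\lambda'^\top x'-\lambda^\top x$ for all $(x,x',y)\in\gL$. A trajectory is a family of $T$ triples $(x_t,x_t',y_t)\in\gL$ with $x_t'=x_{t+1}$ for $t\le T-2$. Thus a sequence $\eta$ is orthogonal to all outputs if and only if there are multipliers $\lambda(1),\ldots,\lambda(T-1)$ such that
\[
\sum_{t=0}^{T-1}\eta(t)^\top y_t=\sum_{t=0}^{T-2}\lambda(t+1)^\top(x'_t-x_{t+1})
\]
for every family of triples in $\gL$. With $\lambda(0)=\lambda(T)=0$, this says that $(\lambda(t),\lambda(t+1),\eta(t))\in\gL'$ for all $t$.
\end{proof}

We use the following result of Hal\'asz \cite{Hz}, see also \cite{To}, and \cite{LSV} for the optimal constant. For every $k\ge1$ there is a polynomial $\chi_k$ of degree at most $k$ such that
\begin{equation}\label{halasz}
\chi_k(0)=1,\qquad \chi_k(1)=0,\qquad |\chi_k(z)|\le e^{2/k}\quad\text{for } |z|\le1 .
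\end{equation}

\begin{lemma}\label{fixed}
For every system (\ref{rel}) we have $\gamma(P_T^0)\le1+12n\mu_n$ and
\begin{equation}\label{decay}
\|P_T^0(s,t)\|\le\frac{16\,n^2\mu_n^2}{|s-t|}\qquad\text{for all } s\ne t .
\end{equation}
\end{lemma}

\begin{proof}
Let $|\xi|=1$. We first prove that
\begin{align}
\|(P_T^0-P_K^0)\,\delta_t\xi\|_2^2&\le\frac{8n^2\mu_n^2}{K-t}&&\text{for } t<K\le T,\label{a}\\
\|P_T^0\,\delta_t\xi\|_1&\le1+12n\mu_n&&\text{for } t\le (T-1)/2.\label{b}
\end{align}
By Lemma \ref{reduce}(i), we may consider a reachable system (\ref{sys}) with $\nu\le n$ states. If $\nu=0$ the projectors are block diagonal and the claims are trivial, so let $\nu\ge1$.

We may also assume that $\Pi>0$. Indeed, replace the output by $(y,\varepsilon x,\varepsilon u)$. Parameterise the trajectories that start and end at the origin by coordinates that are orthonormal with respect to $\sum_s(|x(s)|^2+|u(s)|^2)$, and let $Y$ map these coordinates to $y$. The block of the new projector that corresponds to $y$ is $Y(Y^\top Y+\varepsilon^2I)^{-1}Y^\top$. It tends to the original projector as $\varepsilon\to0$, and the right-hand sides of (\ref{a}) and (\ref{b}) do not depend on $\varepsilon$.

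Consider the problem with reference $\delta_t\xi$, with $x(0)=0$ and with free terminal state, on a horizon of length $N>t$. Since $(A,B)$ is reachable and $\Pi>0$, the Riccati recursion started from zero converges to the stabilising solution $X$ of the algebraic Riccati equation \cite{LR}. The first $t+1$ optimal inputs minimise a strictly convex function whose terminal weight is an iterate of this recursion, and the later ones are given by the corresponding gains. Hence, as $N\to\infty$, the optimal trajectory converges at each instant to a trajectory $(x,u,g)$ such that
\[
u(s)=-K_X\,x(s),\qquad x(s+1)=A_X\,x(s)\qquad\text{for } s>t,
\]
where $K_X$ is the gain associated with $X$ and $A_X=A-BK_X$ is stable.

Lemma \ref{twist} with $\sigma=0$ applies for each $N$, and in this case (\ref{freq}) holds on the whole unit circle, hence on the unit disc. The transforms converge in the open disc, and $g$ is summable. In the limit we obtain
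\begin{equation}\label{half}
\|g\|_2\le1,\qquad\|g\|_1\le1+8n\mu_n,\qquad|\hat g(z)|\le\mu_n\quad\text{for } |z|\le1 .
\end{equation}
Moreover, $\delta_t\xi-g$ is orthogonal to every loop. Therefore, for $K>t$, the sequence $P_K^0\delta_t\xi$ is the element of $\gY_K^0$ closest to $g$. We claim that, with $L=K-t$,
\begin{equation}\label{approx}
\|g-P_K^0\delta_t\xi\|_2^2\le8n^2\mu_n^2/L .
\end{equation}
For $L\le8n^2$ this follows from $\|g\|_2\le1$. For $L>8n^2$, let $k=\lfloor(L-1)/n\rfloor$, so that $k\ge8n$ and $k\ge L/n-1\ge7L/(8n)$. Let $a_1,\ldots,a_\nu$ be the eigenvalues of $A_X$, and define
\[
F(z)=\sum_{j=0}^{L-1}F_jz^j\triangleq\prod_{i=1}^{\nu}\chi_k(a_iz).
\]
Each $z^k\chi_k(a_i/z)$ is a polynomial divisible by $z-a_i$, and $\nu k\le L-1$. By the Cayley--Hamilton theorem, $\sum_jF_jA_X^{L-1-j}=0$. Convolve the trajectory $(x,u,g)$ with the coefficients of $F$. The result is a trajectory that starts at the origin, and whose state at time $s\ge K$ is
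\[
\sum_jF_j\,x(s-j)=A_X^{s-K}\sum_jF_jA_X^{L-1-j}\,x(t+1)=0 .
\]
Its input vanishes for $s\ge K$ as well. Its output, whose transform is $F\hat g$, therefore belongs to $\gY^0_K$. Using $F(0)=1$, (\ref{halasz}) and (\ref{half}), we find
\[
\|(1-F)\,\hat g\|_{\gH^2}^2\le\mu_n^2\Big(\sum_j|F_j|^2-1\Big)\le\mu_n^2\big(e^{4n/k}-1\big)\le\frac{6n\mu_n^2}{k}\le\frac{8n^2\mu_n^2}{L},
\]
where the third inequality holds because $4n/k\le1/2$. This proves (\ref{approx}).

Projecting $g-P^0_K\delta_t\xi$ onto $\gY_T^0$ gives (\ref{a}). If $t\le(T-1)/2$, then (\ref{approx}) with $K=T$ gives
\[
\|P_T^0\delta_t\xi\|_1\le\|g\|_1+\sqrt T\,\|g-P_T^0\delta_t\xi\|_2\le1+8n\mu_n+4n\mu_n,
\]
which is (\ref{b}).

Both (\ref{a}) and (\ref{b}) are now established for every system (\ref{rel}). Applying (\ref{b}) to the reversed system covers the remaining values of $t$, and gives the bound on $\gamma(P_T^0)$.

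To prove (\ref{decay}), let $t<s$ and $K=t+\lceil(s-t)/2\rceil$. Let $P'$ be the projector onto the loops on $\{K,\ldots,T-1\}$. Then $R=P_T^0-P_K^0-P'$ is an orthogonal projector, and $R(s,t)=P_T^0(s,t)$. For unit vectors $\xi$ and $\eta$, inequality (\ref{a}) and its reversed version give
\[
\|R\delta_t\xi\|_2^2\le\frac{8n^2\mu_n^2}{K-t},\qquad\|R\delta_s\eta\|_2^2\le\frac{8n^2\mu_n^2}{s-K+1}.
\]
Both denominators are at least $(s-t)/2$, and $\eta^*R(s,t)\xi=\langle R\delta_t\xi,R\delta_s\eta\rangle$.
\end{proof}

The next lemma shows that the logarithm is not an artefact of the proof.

\begin{lemma}\label{lower}
For every $n$ there exist a stable and reachable single-input pair $(A,B)$ with $n$ states and a horizon $T$ such that, for the output $y=u$, both $\gamma(P_T^0)$ and $\gamma(I-P_T^0)$ exceed $\frac14n\ln n$.
\end{lemma}

\begin{proof}
Here $\|\cdot\|_1$, applied to a function, denotes the $\ell^1$ norm of its Taylor coefficients. Fix $k=\lfloor n/2\rfloor$. For a finite Blaschke product $\Theta(z)=\sum_j\Theta_jz^j$ with real coefficients, the orthogonal projection of $z^k$ onto $\Theta\gH^2$ is
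\[
g_\Theta(z)=\Theta(z)\sum_{j=0}^k\Theta_j\,z^{k-j}.
\]
Let $\Theta$ have degree $n$, and let $(A,B)$ be a reachable single-input pair whose eigenvalues are the zeros of $\Theta$. The functions $\lambda^\top(I-zA)^{-1}B$ are the ratios of the polynomials of degree less than $n$ to $\det(I-zA)$. They thus form the space $\gH^2\ominus\Theta\gH^2$. If time is counted backwards from $T-1$, the entries of $I-P_T^0$ are
\[
(A^iB)^\top\Big(\sum_{l=0}^{T-1}A^lBB^\top(A^\top)^l\Big)^{-1}A^jB .
\]
As $T\to\infty$, they converge to those of the projector onto $\gH^2\ominus\Theta\gH^2$. The columns of index $k$ of $P_T^0$ and $I-P_T^0$ therefore converge entrywise to the coefficients of $g_\Theta$ and $z^k-g_\Theta$. By Fatou's lemma, it suffices to find $\Theta$ such that $\|g_\Theta\|_1>1+\frac14n\ln n$.

We start from Landau's function \cite{La}. Let $\kappa(z)=\sum_{j=0}^k\kappa_jz^j$, where $\kappa_j=4^{-j}\binom{2j}{j}$ are the Taylor coefficients of $(1-z)^{-1/2}$. They are positive and strictly decreasing, so that $\kappa$ has no zeros in the closed unit disc by the Enestr\"om--Kakeya theorem. Hence $\Phi(z)=z^k\kappa(1/z)/\kappa(z)$ is a Blaschke product of degree $k$. The sum $\sum_{j\le k}\Phi_j$ is the coefficient of $z^k$ in $\Phi(z)/(1-z)$, and thus also in $\Phi(z)\kappa(z)^2=z^k\kappa(1/z)\kappa(z)$. Since $\kappa_j^2\ge1/(4j)$ for $j\ge1$,
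\[
\rho\triangleq|g_\Phi(1)|=\sum_{j=0}^k\kappa_j^2\ge1+\tfrac14\ln(k+1)>\tfrac14\ln n .
\]

We now add slow factors. For $0<a<1$, let
\[
b_a(z)=\frac{a-z}{1-az}=a-(1+a)\,z\,e_a(z),\qquad e_a(z)=\frac{1-a}{1-az},
\]
and let $a\to1$ with $\Theta$ fixed. Each coefficient of $\Theta b_a$ tends to the corresponding one of $\Theta$, and $\|b_a\|_1\le3$. Hence $\|g_{\Theta b_a}-b_a\,g_\Theta\|_1\to0$. Next, $\|e_a\|_1=1$ and $\|(1-z)e_a\|_1=2(1-a)$, so that $\|(g_\Theta-g_\Theta(1))\,e_a\|_1\to0$. Finally, the coefficients of $e_a$ tend to zero uniformly. It follows that
\[
\|g_{\Theta b_a}\|_1\to\|g_\Theta\|_1+2\,|g_\Theta(1)|,\qquad|g_{\Theta b_a}(1)|\to|g_\Theta(1)| .
\]
Multiplying $\Phi$ by $n-k$ such factors, one at a time, we obtain products $\Theta$ of degree $n$ for which $\|g_\Theta\|_1$ is arbitrarily close to
\[
\|g_\Phi\|_1+2(n-k)\rho\ \ge\ 1+n\rho\ >\ 1+\tfrac14n\ln n . \qedhere
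\]
\end{proof}

\subsection{General boundary conditions}

A constraint that is not coordinate-free can tie a slow component of the state to a fast one. This is enough to destroy any bound independent of the horizon.

\begin{lemma}\label{bad}
If (\ref{con}) is not coordinate-free, there exists $c>0$, depending only on $\gV$, such that for every $T$ some system (\ref{sys}) with $n$ states has $\gamma(P)\ge c\sqrt T$.
\end{lemma}

\begin{proof}
The idempotent matrices of rank one span $\real^{n\times n}$. Hence $\gV$ fails to be invariant under $\diag(E,E)$ for one of them. Choose a basis in which $E=\diag(1,0,\ldots,0)$, and write $x=(x_1,x_2)$ with $x_1$ scalar. Write the elements of $\gV$ as $a=(a_1,a_2)$, where $a_i=(x_i(0),x_i(T))$, and let $\gV_2=\{a_2:(0,a_2)\in\gV\}$. There exists $b=(b_1,b_2)\in\gV$ with $b_2\notin\gV_2$. By subtracting an element of $\{0\}\times\gV_2$ and scaling, we may assume that $b_2\perp\gV_2$ and $|b_2|=1$. The functional $a\mapsto b_2^\top a_2$ on $\gV$ vanishes when $a_1=0$. Hence there is $c'>0$ such that $|b_2^\top a_2|\le c'|a_1|$ on $\gV$.

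Consider the system
\[
x_1(t+1)=x_1(t)+\frac{u_1(t)}{T},\qquad x_2(t+1)=u_2(t),\qquad
y=\Big(\frac{x_1}{\sqrt T},\ \frac{u_1}{\sqrt T},\ x_2,\ u_2\Big),
\]
with $v=0$. Let $r$ be zero except in the positions of $x_2(0)$ and $u_2(T-1)=x_2(T)$, where it takes the two components of $b_2$. Then $\|r\|_1\le\sqrt2$. For given end-points $a\in\gV$, the least cost is
\[
a_1^\top Q_T\,a_1+|a_2-b_2|^2 ,
\]
where $Q_T\ge0$. Interpolating $x_1$ linearly shows that $Q_T\le3I$. At the optimal $a$, stationarity in the direction $b$ gives
\[
1=b_2^\top a_2+b_1^\top Q_T\,a_1\le(c'+3|b_1|)\,|a_1| .
\]
On the other hand, along the optimal trajectory,
\[
\frac{|a_1|}{\sqrt2}\le\max_{0\le t\le T}|x_1(t)|\le\frac1T\sum_{t=0}^{T-1}\big(|x_1(t)|+|u_1(t)|\big)\le\sqrt{\frac2T}\;\|Pr\|_1 .
\]
The claim follows with $c=\big(2\sqrt2\,(c'+3|b_1|)\big)^{-1}$.
\end{proof}

We can now collect these results. Let $\Gamma(\gV,T)$ be the supremum of $\gamma(P)$ over all systems (\ref{sys}) with $n$ states and with any number of inputs and outputs.

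\begin{theorem}\label{main}
Consider Problem \ref{pro} with $H=0$, and let $c_n$ be given by (\ref{cn}).
\begin{description}
\item[(i)] If (\ref{con}) is coordinate-free, then $\Gamma(\gV,T)\le c_n-1$ for all $T$. For every feasible output $y$ and every $1\le q\le\infty$,
\begin{equation}\label{quasi}
\|y^\circ-r\|_q\le c_n^{\,|1-2/q|}\;\|y-r\|_q .
\end{equation}
If the end-points are both assigned or both free, then $P$ also satisfies the estimate (\ref{decay}).
\item[(ii)] For assigned end-points, $\sup_T\Gamma(\{0\},T)>\frac14n\ln n$. For $q=1$ and $q=\infty$, the constant in (\ref{quasi}) cannot be replaced by $\frac14n\ln n$, even for minimum-energy transfers ($y=u$, $w=0$, $r=0$) of stable single-input systems.
\item[(iii)] If (\ref{con}) is not coordinate-free, then $c\sqrt T\le\Gamma(\gV,T)\le\sqrt T$ for all $T$, with $c>0$ depending only on $\gV$. For $q=1$ and $q=\infty$, no inequality of the form (\ref{quasi}) holds with a constant independent of the system and of the horizon.
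\end{description}
\end{theorem}

\begin{proof}
(i) Lemma \ref{twist} covers proportional end-points, and Lemma \ref{fixed} covers assigned end-points. For free end-points, Lemma \ref{reduce}(ii) shows that $I-P$ is the projector onto the loops of $\gL'$, to which Lemma \ref{fixed} applies. In all cases $\gamma(P)\le2+12n\mu_n\le c_n-1$. Thus $I-P$ has norm at most $c_n$ on $\ell^1$ and $\ell^\infty$, and at most $1$ on $\ell^2$. The Riesz--Thorin theorem and (\ref{err}) give (\ref{quasi}).

(ii) Take the system of Lemma \ref{lower}. Any input $u$ is feasible for the transfer from the origin to the state that it reaches, and the minimum-energy input for this transfer is $(I-P_T^0)u$. For $q=1$ and $q=\infty$, we can choose $u$ so that the ratio of their norms is $\gamma(I-P_T^0)$.

(iii) The lower bound is Lemma \ref{bad}, and the upper bound follows from $\|Pr\|_\infty\le\|r\|_2\le\sqrt T\|r\|_\infty$. For $v=0$ and $w=0$, the output $y=0$ is feasible for every $r$. The constant in (\ref{quasi}) must therefore be at least $\gamma(I-P)\ge\gamma(P)-1$.
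\end{proof}

\begin{example}
Consider Example \ref{ex} with $\varepsilon=T^{-1/2}$ and $r=0$, under the constraints $x(0)=0$ and $x_1(T)+x_2(T)=1$. These are not coordinate-free. The minimum-energy input has $u_1(t)=\varepsilon/2$ for all $t$, and $u_2(T-1)=1/2$. The constant input $u_1=\varepsilon$, $u_2=0$ is also feasible, and its amplitude is smaller by a factor of at least $\sqrt T/2$. By Theorem \ref{main}, a loss that grows with $T$ is impossible when the whole terminal state is assigned. \hfill$\square$
\end{example}

Since $c_n$ depends neither on the horizon nor on the number of outputs, the upper bound passes to the continuous time.

\begin{corollary}
Consider $\dot x=Ax+Bu$, $y=Cx+Du$ on a bounded interval, with $n$ states, $u\in L^2$ and a homogeneous coordinate-free end-point constraint. The orthogonal projector $P$ onto the closure in $L^2$ of the set of outputs satisfies $\|Pr\|_{L^q}\le(c_n-1)\|r\|_{L^q}$ for all $1\le q\le\infty$ and $r\in L^2\cap L^q$.
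\end{corollary}

\begin{proof}
Divide the interval into $2^k$ cells $\gI_j$ of length $\Delta$, and let $P_k$ be the projector obtained with inputs that are constant on each cell. A dense subspace intersects a closed subspace of finite codimension in a dense subset of the latter. Applying this to the pairs $(x(0),u)$, we see that $P_k\to P$ strongly.

The output on a cell is a linear function of the sampled state and input, with values in a fixed finite-dimensional subspace of $L^2(0,\Delta)$. This defines a system (\ref{sys}) with $n$ states. Projecting $r$ onto that subspace in each cell does not change $P_kr$ and does not increase the norms $\|r\|_{L^2(\gI_j)}$. By Theorem \ref{main},
\[
\|P_kr\|_{L^1}\le\sum_j\sqrt\Delta\,\|P_kr\|_{L^2(\gI_j)}\le(c_n-1)\sum_j\sqrt\Delta\,\|r\|_{L^2(\gI_j)} .
\]
For continuous $r$, the last sum tends to $\|r\|_{L^1}$. The case $q=1$ follows by density, and the others by duality and interpolation.
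\end{proof}

\begin{remark}\label{general}
Two consequences hold for an arbitrary constraint (\ref{con}) and an arbitrary $H\ge0$. First, (\ref{quasi}) holds for all the trajectories with the same extreme states as an optimal one. Second, $(G-P_T^0)r=(I-P_T^0)Gr$ is an output orthogonal to all loops, of norm at most $\|r\|_2$. Lemmas \ref{order}, \ref{hankel}(i) and \ref{fixed} then give
\[
|(Gr)(t)|\le\Big(c_n+\sqrt{2nT/\tau(t)}\Big)\|r\|_\infty .
\]
The amplification in Theorem \ref{main}(iii) can therefore occur only near the ends of the horizon.
\end{remark}

\begin{remark}
With free end-points, the output $(Cx,u)$ and a reference $(r,0)$, Problem \ref{pro} is the least-squares smoothing of the record $r$ with unknown initial state. By Theorem \ref{main}, the peak gain of this smoother is less than $c_n$, whatever the model, the weights and the length of the record. With $B=0$ and $D=0$, the same bound applies to the least-squares fit of a record by the solutions of any real linear recurrence of order $n$ with constant coefficients.
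\end{remark}

\begin{remark}
All the estimates concern the penalised output. When the cost is singular, the optimal state and input need not be unique \cite{FN}, and cannot in general be bounded. When $\Pi>0$, the estimates extend to them through $|(x,u)|\le\lambda_{\min}(\Pi)^{-1/2}\,|Cx+Du|$.
\end{remark}

\section{Conclusions}

We have classified the affine two-point constraints for which the finite-horizon LQ problem, without end-point penalty, has a peak gain that is bounded over all horizons and all time-invariant systems of a given dimension. They are the coordinate-free constraints. For them, the LQ solution is optimal within a factor $O(n\log n)$ in every $\ell^q$ norm, and this order is attained for amplitude and fuel when both end-points are assigned. For all other constraints the worst gain is of order $\sqrt T$, but polynomial turnpike and sensitivity estimates remain valid. None of these results requires the extended symplectic pencil to be regular or hyperbolic.

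\end{document}
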